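# Semidefinite bounds for the weighted stability number: the hierarchy of Lasserre refines the copositive relaxations only approximately

Claude

*Autonomous unpublished manuscript*

**Abstract** Gvozdenović and Laurent (Math. Program. 110:145–173, 2007) proved that the bounds of Lasserre for the stability number of a graph $G$ refine those of de Klerk and Pasechnik. They also derived from the latter a sequence of relaxations $P^{(r)}(G)$ of the stable set polytope and of weighted bounds $\vartheta_w^{(r)}(G)$. We ask whether the refinement extends to these objects, and we show that it fails for every order $R$ of Lasserre's hierarchy. There is a weighted graph with $O(R^6)$ nodes on which $\vartheta_w^{(1)}$ is exact, while Lasserre's bound of order $R$ has relative error $\Omega(R^{-2})$. On the other hand, for $r\ge1$, $R\ge 1000r$ and every graph, Lasserre's relaxation of order $R$ lies in $(1+O(r^2/R^2))P^{(r)}(G)$. For fixed $r\ge1$ the worst-case dilation factor is therefore $1+\Theta(R^{-2})$. We also prove that freeing the edge entries does not change the bounds of de Klerk and Pasechnik.

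**Keywords** Stable set polytope · Semidefinite programming · Copositive cone · Sum of squares of polynomials

**Mathematics Subject Classification** 05C69 · 90C22 · 90C27

## 1 Introduction

The theta number of Lovász [10] is an efficiently computable upper bound for the stability number $\alpha(G)$ of a graph, and sums of squares of polynomials give two systematic ways to improve it. Lasserre [8] works with $0/1$ variables and obtains bounds $\mathrm{las}^{(R)}(G)$. De Klerk and Pasechnik [3] start from the quadratic program of Motzkin and Straus [11]. They obtain bounds $\vartheta^{(r)}(G)$ by approximating the copositive cone with the cones of Parrilo [14].

Gvozdenović and Laurent [5] compared the two constructions and proved that

$$\mathrm{las}^{(r+1)}(G)\le\vartheta^{(r)}(G). \tag{1}$$

Much of the later work concerns the conjecture of [3] that $\vartheta^{(\alpha(G)-1)}(G)=\alpha(G)$. It was verified for $\alpha(G)\le8$ in [5]. Schweighofer and Vargas [15] established finite convergence, and Baek and Vargas [1] recently proved the conjecture.

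The comparisons of Lasserre's construction with those of Sherali–Adams and Lovász–Schrijver are inclusions of convex sets [9], so they hold for all objective functions at once. Inequality (1) concerns a single objective. Yet [5] also introduces convex relaxations $P^{(r)}(G)$ of the stable set polytope, together with weighted bounds $\vartheta_w^{(r)}(G)$. This suggests a question which, as far as we know, has not been considered.

*Given $r$, is there an order $R$ such that Lasserre's relaxation of order $R$ is contained in $P^{(r)}(G)$ for every graph $G$?*

We show that there is no such order, already for $r=1$. We also show that the inclusion holds after a dilation by $1+O(R^{-2})$ which is independent of the graph, and that this rate is optimal for each fixed $r\ge1$.

The role of the weights can be seen as follows. On incidence vectors $z$ of stable sets, a certificate for $\vartheta_w^{(r)}(G)\le t$ proves that $(\sum_iz_i)^r\,W(t-W)\ge0$, where $W=\sum_iw_iz_i$. For unit weights the multiplier is a power of $W$, and [5] removes it by a log-convexity argument. For general weights one has to divide by a linear form unrelated to the objective. Our results determine the cost of this division.

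The closest earlier work is that of Vargas, Vera and Dickinson [18]. They show that a well-chosen linear multiplier certifies $\alpha(G)$ on some graphs for which the Peña–Vera–Zuluaga and Lovász–Schrijver hierarchies need many steps. We also exploit a nonuniform multiplier, which we produce by duplicating nodes, but our separation is from Lasserre's hierarchy.

Our graphs encode the minimum knapsack instance for which Kurpisz [6] proved a square-root degree bound (see also [7]). The last step of our lower bound is the standard combination of symmetrization and Markov's inequality [12]. Stengle [16] used Markov-type estimates to bound the degree of positivity certificates from below. Our upper bound uses a kernel built from an extreme zero of a Jacobi polynomial, as in [2,4].

Section 2 contains the definitions, a dual description of the bounds, and the statements of the results. The separation is proved in Sect. 3 and the approximate inclusion in Sect. 4. Section 5 treats the edge entries of a certificate. Section 6 discusses bounded weights, another weighted bound, and open questions.

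**Some notation** Let $G=(V,E)$ have $n$ nodes and adjacency matrix $A_G$. For positive weights $w$, the maximum weight of a stable set is $\alpha_w(G)$. We write $\mathrm{diag}(X)$ for the diagonal of a matrix $X$, and $\mathrm{Diag}(w)$ for the diagonal matrix with diagonal $w$. The ideal generated by the monomials $x_ix_j$ ($ij\in E$) is $\mathcal I_G$.

In any set of variables, $\mathcal T$ is the cone of finite sums of terms $x^\beta g^2$, where $x^\beta$ is a monomial and $g$ is a polynomial. It is closed under products and under substitution of linear forms with nonnegative coefficients. In a representation of $f\in\mathcal T$ every term has degree at most $\deg f$, because leading forms are nonnegative on $\mathbb R^n_+$ and cannot cancel. A univariate polynomial that is nonnegative on $\mathbb R_+$ belongs to $\mathcal T$.

## 2 Semidefinite bounds for the weighted stability number

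### 2.1 The relaxations of Lasserre

Let $R\ge1$. As in [5], consider the vectors $(x_I)_{I\subseteq V,\,|I|\le2R}$ satisfying

$$(x_{I\cup J})_{|I|,|J|\le R}\succeq0,\quad x_\emptyset=1,\quad x_{ij}=0\ (ij\in E),\quad x_I\ge0\ (|I|=R+1). \tag{2}$$

Their projections onto the singleton coordinates form the set $\mathrm{Las}^{(R)}(G)$. The maximum of $w^Tx$ over this set is $\mathrm{las}_w^{(R)}(G)$. The subscript is omitted for unit weights.

A solution of (2) defines a linear functional $L$ on the polynomials of degree at most $2R$ in variables $z_i$ ($i\in V$), by $L(z^\beta)=x_{\mathrm{supp}(\beta)}$. We call $L$ a *functional of order $R$*. It does not distinguish $z_i^2$ from $z_i$, and it vanishes on every monomial whose support contains an edge [5, Sect. 5].

**Lemma 1** *Let $L$ have order $R$ and let $f\in\mathcal T$. Then $L(fp^2)\ge0$ whenever $\deg f+\deg p\le R$. Moreover, $L(f)\ge0$ whenever $\deg f\le R+1$.*

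*Proof* For a term $z^\beta g^2$ of $f$ we have $L(z^\beta g^2p^2)=L((z^\beta gp)^2)$. This is nonnegative when $|\beta|+\deg g+\deg p\le R$. The only case left is $p=1$, $g$ constant and $|\beta|=R+1$, which is covered by (2). □

The next lemma is the log-convexity argument of [5, Lemma 13].

**Lemma 2** *Let $L$ have order $R$, let $W=w^Tz$ with $w\ge0$, and let $t\ge0$. If $L(W^{j+1})\le tL(W^j)$ for some $1\le j\le2R-1$, then $L(W)\le t$.*

*Proof* Put $m_i=L(W^i)$ and assume $m_1>0$. Lemma 1, with $f\in\{1,W\}$, gives $L(W^{i-1}(W-c)^2)\ge0$ for all real $c$ and $1\le i\le j$. Hence $m_i^2\le m_{i-1}m_{i+1}$. So $m_0,\dots,m_{j+1}$ are positive and $m_1/m_0\le m_{j+1}/m_j\le t$. □

### 2.2 The copositive relaxations

The cone $\mathcal K_n^{(r)}$ consists of the symmetric matrices $M$ for which $(\sum_ix_i^2)^r\sum_{i,j}M_{ij}x_i^2x_j^2$ is a sum of squares. By [19] (see also [5, Proposition 2]),

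$$M\in\mathcal K_n^{(r)}\iff\Big(\sum_ix_i\Big)^rx^TMx\in\mathcal T. \tag{3}$$

Set $\mathcal D^{(r)}(G)=\{X\in(\mathcal K_n^{(r)})^*:\mathrm{Tr}(A_GX)=0\}$. This closed convex cone consists of positive semidefinite matrices and contains the nonnegative diagonal ones. For positive weights put $W_G=w_{\max}^2/w_{\min}$. The following objects are defined in [5, Sect. 2.4]:

$$P^{(r)}(G)=\{x:\ x=\mathrm{diag}(X),\ X\in\mathcal D^{(r)}(G),\ X\succeq xx^T\},\qquad \tilde\vartheta_w^{(r)}(G)=\max_{x\in P^{(r)}(G)}w^Tx,$$

$$\vartheta_w^{(r)}(G)=\min\{t:\ t(\mathrm{Diag}(w)+W_GA_G)-ww^T\in\mathcal K_n^{(r)}\}.$$

The sets $P^{(r)}(G)$ are compact and convex, and they decrease with $r$. For unit weights $\vartheta_w^{(r)}(G)=\vartheta^{(r)}(G)$. By [5, Lemmas 2 and 3],

$$\alpha_w(G)\le\tilde\vartheta_w^{(r)}(G)\le\vartheta_w^{(r)}(G). \tag{4}$$

### 2.3 Dual formulation

Fix $r$ and positive weights $w$. We call a pair $(t,v)$, with $t>0$ and $v\in\mathbb R^V$, a *certificate* if

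$$\sum_i(2v_i-w_i)X_{ii}\ge\frac1t\,v^TXv\quad\text{for all }X\in\mathcal D^{(r)}(G). \tag{5}$$

Testing (5) on diagonal matrices shows that $2v_i\ge w_i>0$ for all $i$.

**Lemma 3** *The pair $(\vartheta_w^{(r)}(G),w)$ is a certificate. For some $v$, so is $(\tilde\vartheta_w^{(r)}(G),v)$.*

*Proof* The first claim follows by taking the inner product of $X$ with the matrix defining $\vartheta_w^{(r)}(G)$.

The number $t=\tilde\vartheta_w^{(r)}(G)$ is the maximum of $w^T\mathrm{diag}(X)$ over the convex set $\mathcal D^{(r)}(G)$, subject to

$$\hat X:=\begin{pmatrix}1&\mathrm{diag}(X)^T\\ \mathrm{diag}(X)&X\end{pmatrix}\succeq0.$$

This constraint holds strictly at $X=\epsilon I$ for small $\epsilon>0$. Hence there is a Lagrange multiplier $Y=\begin{pmatrix}y_0&-v^T\\-v&Y'\end{pmatrix}\succeq0$ with $w^T\mathrm{diag}(X)+\mathrm{Tr}(Y\hat X)\le t$ on $\mathcal D^{(r)}(G)$.

Taking $X=0$ gives $y_0\le t$, so $Y'\succeq vv^T/t$. Since $\mathcal D^{(r)}(G)$ is a cone, we also get $\sum_i(2v_i-w_i)X_{ii}\ge\mathrm{Tr}(Y'X)$. As $X\succeq0$, (5) follows. □

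**Lemma 4** *Let $(t,v)$ be a certificate, let $L$ have order $R$, and let $\lambda\in\mathbb R_+^V$. If $f\in\mathcal T$ and $\deg f+\deg p+r+2\le R$, then*

$$L\Big(fp^2(\lambda^Tz)^r\Big[\sum_i(2v_i-w_i)\lambda_i^2z_i-\frac1t\Big(\sum_iv_i\lambda_iz_i\Big)^2\Big]\Big)\ge0.$$

*Proof* Put $X_{ij}=\lambda_i\lambda_jL(fp^2(\lambda^Tz)^rz_iz_j)$. This matrix vanishes on the edges. For $M\in\mathcal K_n^{(r)}$, substitute $x_i=\lambda_iz_i$ in (3) and apply Lemma 1 to obtain $\mathrm{Tr}(MX)\ge0$. Thus $X\in\mathcal D^{(r)}(G)$, and (5) applies. □

### 2.4 The main results

**Theorem 1** *For every $R\ge1$ there is a graph $G$ with $O(R^6)$ nodes, and positive weights $w$ taking three values, such that*

$$\vartheta_w^{(1)}(G)=\alpha_w(G)\qquad\text{and}\qquad \mathrm{las}_w^{(R)}(G)\ge\Big(1+\frac1{1920(R+1)^2}\Big)\alpha_w(G).$$

On these graphs Lasserre's hierarchy needs order $\Omega(n^{1/6})$ to match a bound certified by a cubic form.

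**Theorem 2** *Let $G$ be any graph and let $r\ge1$.*

(i) *For $R\ge r+3$ and all positive weights $w$,*
$$\mathrm{las}_w^{(R)}(G)\le\Big(1+\frac{(r+1)(r+2)}{(R-1)(R-r-2)}\Big)^2\vartheta_w^{(r)}(G).$$

(ii) *There is an absolute constant $C$ such that, for $R\ge1000r$,*
$$\mathrm{Las}^{(R)}(G)\subseteq(1+Cr^2/R^2)\,P^{(r)}(G).$$

Let $\Gamma(r,R)$ be the infimum of the numbers $\rho\ge1$ such that $\mathrm{Las}^{(R)}(G)\subseteq\rho P^{(r)}(G)$ for all graphs $G$. The two theorems and (4) give the answer to our question.

**Corollary 1** *For every fixed $r\ge1$, $\Gamma(r,R)=1+\Theta(R^{-2})$ as $R\to\infty$. Moreover, $\Gamma(r,R)>1$ for every $R\ge1$.*

To prove Theorem 1 we compute modulo the edge ideal. The next result shows that this costs nothing in degree.

**Theorem 3** *Let $r\ge0$, and let $M$ be a symmetric matrix with $2M_{ij}\ge M_{ii}+M_{jj}$ for all $ij\in E$. If $(\sum_ix_i)^rx^TMx\in\mathcal T+\mathcal I_G$, then $M\in\mathcal K_n^{(r)}$.*

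Let $\underline\vartheta^{(r)}(G)$ be the infimum of the $t$ such that $tI+sA_G-J\in\mathcal K_n^{(r)}$ for some $s\in\mathbb R$, where $J$ is the all-ones matrix. It is shown in [5, Sect. 6.1] that $\tilde\vartheta^{(r)}\le\underline\vartheta^{(r)}\le\vartheta^{(r)}$, and the question of equality for $r\ge1$ is left open. Theorem 3, applied to $M=t(I+A_G)-J$, settles it for the second inequality.

**Corollary 2** *For every graph $G$ and every $r\ge0$, $\underline\vartheta^{(r)}(G)=\vartheta^{(r)}(G)$.*

## 3 Proof of Theorem 1

Set $D=R+1$ and $m=80D^2$. We first build an unweighted graph $H$ whose stability number is bounded by a simple case distinction. The weighted copositive bound can carry out this case distinction, and Lasserre's relaxation of order $R$ cannot.

### 3.1 Defining the graphs

Take $2m$ *pigeons*, $2m-1$ *ordinary holes*, and $2m$ *spare holes* grouped into $m$ pairs. The nodes of $H$ are the couples $(i,j)$, with $i$ a pigeon and $j$ a hole, together with $m$ *guards* $\gamma_1,\dots,\gamma_m$. Two couples are adjacent if they share a pigeon or a hole. The guard $\gamma_l$ is adjacent to the couples whose hole lies in the $l$-th spare pair. There are no other edges.

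Let $A$ be the set of couples with a spare hole, and let $B=V(H)\setminus A$. Treating the guards as singletons, we have three partitions into cliques:

- (a) $V(H)$ splits into $3m$ cliques, by grouping the couples by pigeon.
- (b) Each set $V(H)\setminus\{\gamma_l\}$ splits into $3m-1$ cliques in the same way.
- (c) $B$ splits into $3m-1$ cliques, by grouping the couples by hole.

A stable set either misses $A$ or misses some guard. So $\alpha(H)\le3m-1$ by (b) and (c).

To obtain $G$, replace each node of $A$ by $48m$ pairwise nonadjacent copies. The copies inherit the adjacencies of the original node and have weight $1/(48m)$. The nodes of $B$ have weight $1$. Finally add a node $o$, adjacent to all others, of weight

$$t=3m-\tfrac78.$$

Then $\alpha_w(G)=t$, and $G$ has $O(m^3)=O(R^6)$ nodes.

### 3.2 The bound $\vartheta_w^{(1)}(G)$ is exact

Use variables $y_v$ for $v\in V(G)$, and write $f\trianglerighteq g$ if $f-g\in\mathcal T+\mathcal I_G$. This relation is preserved under multiplication by elements of $\mathcal T$.

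For $b\in B$ put $x_b=y_b$. For $a\in A$ let $x_a$ be the average of the variables of the copies of $a$. Set

$$s_A=\sum_{a\in A}x_a,\qquad s_B=\sum_{b\in B}x_b,\qquad s=s_A+s_B,\qquad Q=\sum_{v\ne o}w_vy_v^2,\qquad F=tQ-s^2.$$

We have $Q\trianglerighteq\sum_ix_i^2$, and $x_ix_j\in\mathcal I_G$ for every edge $ij$ of $H$. Hence, if $S\subseteq V(H)$ splits into $q$ cliques, the Cauchy–Schwarz inequality gives $qQ\trianglerighteq(\sum_{i\in S}x_i)^2$.

From (c) we obtain

$$F\trianglerighteq s_B^2-s^2\trianglerighteq-2s_As. \tag{6}$$

Writing $t=(3m-1)+\frac18$ and using (b) and (a), we obtain for each $l$

$$F\trianglerighteq(s-x_{\gamma_l})^2+\frac{s^2}{24m}-s^2\trianglerighteq\frac{s^2}{24m}-2x_{\gamma_l}s.$$

Every $a\in A$ is adjacent to a guard, so $x_aF\trianglerighteq x_as^2/(24m)$. Together with (6) this yields

$$\Big(\sum_{v\ne o}y_v\Big)F=(48m\,s_A+s_B)F\trianglerighteq2s_As^2-2s_As_Bs=2s_A^2s\trianglerighteq0. \tag{7}$$

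Let $M=t(\mathrm{Diag}(w)+W_GA_G)-ww^T$. Modulo $\mathcal I_G$ we have

$$y^TMy\equiv tQ+t^2y_o^2-(s+ty_o)^2\equiv F\qquad\text{and}\qquad y_oF\equiv0.$$

So (7) shows that $(\sum_vy_v)\,y^TMy\in\mathcal T+\mathcal I_G$. On each edge $uv$,

$$2M_{uv}-M_{uu}-M_{vv}=t(2W_G-w_u-w_v)+(w_u-w_v)^2\ge0.$$

Theorem 3, which is proved independently in Sect. 5, gives $M\in\mathcal K_n^{(1)}$. Therefore $\vartheta_w^{(1)}(G)=t=\alpha_w(G)$.

### 3.3 Averaging over the assignments of the pigeons

A functional of order $R$ for $H$ gives one for $G$ with the same objective value. Indeed, substitute for each copy the variable of its original node, and substitute $0$ for the variable of $o$. Since $3m-\frac34=t+\frac18\ge(1+\frac1{24m})t$ and $24m=1920(R+1)^2$, it remains to prove that

$$\mathrm{las}^{(R)}(H)>3m-\tfrac34. \tag{8}$$

Suppose that (8) fails. Consider program (2) for $H$ at order $D$, without its sign constraints and with only stable sets as indices. Its value is at most $\mathrm{las}^{(R)}(H)$. It is strictly feasible, because the uniform distribution on stable sets has a positive definite moment matrix. Semidefinite duality therefore gives polynomials $g_j$ of degree at most $D$ with

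$$3m-\tfrac34-|S|=\sum_jg_j(\chi^S)^2\quad\text{for all stable sets }S\text{ of }H, \tag{9}$$

where $\chi^S$ is the incidence vector of $S$.

Call $(\xi,\zeta)\in\{0,1\}^m\times\{0,1\}^{2m-1}$ *admissible* if $|\zeta|=2|\xi|-1$, where $|\cdot|$ is the coordinate sum. Put $\chi_j=\xi_l$ for a hole $j$ in the $l$-th spare pair, and $\chi_j=1-\zeta_j$ for an ordinary hole $j$. For an admissible pair, exactly $2m$ holes have $\chi_j=1$.

Let $\Omega$ be the set of triples $(\xi,\zeta,\pi)$, where $(\xi,\zeta)$ is admissible and $\pi$ is a bijection from the pigeons to these holes. Such a triple defines the stable set formed by the couples $(i,\pi(i))$ and the guards $\gamma_l$ with $\xi_l=0$. This set has size $3m-|\xi|$, so the left-hand side of (9) equals $|\xi|-\frac34$.

**Lemma 5** *Let $g$ have degree at most $D$. There are polynomials $p_1,p_2,\dots$ in $(\xi,\zeta)$, of degree at most $2D$, such that the average of $g^2$ over $\pi$ equals $\sum_jp_j(\xi,\zeta)^2$ for every admissible $(\xi,\zeta)$.*

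*Proof* Let $\mathcal U$ be the space of functions on $\Omega$ given by polynomials of degree at most $D$ in the incidence vector. A *fibre* is a subset of $\Omega$ obtained by fixing $(\xi,\zeta)$.

For a set $I$ of $D$ pigeons, let $E_I$ be the operator that averages over all permutations of the pigeons fixing $I$ pointwise. It preserves $\mathcal U$, and it acts on the functions on each fibre as an orthogonal projection.

Every monomial of degree at most $D$ is fixed by some $E_I$. A function in $\mathcal U$ annihilated by all $E_I$ is thus orthogonal to $\mathcal U$, and so it is zero. Hence $\Pi=\sum_IE_I$ is positive definite on $\mathcal U$.

Choose a real polynomial $q$ such that $\Pi q(\Pi)^2$ is the identity on $\mathcal U$, and put $g'=q(\Pi)g\in\mathcal U$. On every fibre, with the uniform probability measure,

$$\|g\|^2=\langle\Pi g',g'\rangle=\sum_I\|E_Ig'\|^2.$$

Let $\phi$ be an injection from $I$ into the set of all holes. The event $\pi|_I=\phi$ has probability $c\prod_{j\in\phi(I)}\chi_j$, where $c=(2m-D)!/(2m)!$.

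On this event $E_Ig'$ equals a polynomial $G_{I,\phi}(\xi,\zeta)$ of degree at most $D$. It suffices to check this for a squarefree monomial. Its conditional mean is zero unless its couples and those of $\phi$ together form a partial matching. In that case the conditional mean is a constant, times a factor $1-\xi_l$ for each guard in the monomial, times a factor $\chi_j$ for each of its couples $(i,j)$ with $i\notin I$.

Since $\chi_j^2=\chi_j$, we conclude that

$$\|E_Ig'\|^2=c\sum_\phi\Big(G_{I,\phi}\prod_{j\in\phi(I)}\chi_j\Big)^2. \qquad\square$$

Applying Lemma 5 to (9), we find polynomials $p_j$ of degree at most $2D$ with

$$\sum_jp_j(\xi,\zeta)^2=|\xi|-\tfrac34\quad\text{for all admissible }(\xi,\zeta). \tag{10}$$

### 3.4 Reduction to one variable

Let $u,h$ be new variables. The linear operator $\mathsf E_\zeta$ reduces a polynomial modulo the relations $\zeta_j^2=\zeta_j$, and then replaces each product $\prod_{j\in J}\zeta_j$ by $\binom h{|J|}/\binom{2m-1}{|J|}$. Define $\mathsf E_\xi$ in the same way, using $\binom u{|J|}/\binom m{|J|}$.

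These operators do not increase the total degree. At integers $0\le h\le2m-1$ and $0\le u\le m$ they compute the averages over $|\zeta|=h$ and $|\xi|=u$. Consider the polynomials

$$\Psi(u,h)=\sum_j\mathsf E_\xi\mathsf E_\zeta(p_j^2),\qquad\Psi_0(u,h)=\sum_j\mathsf E_\xi\big((\mathsf E_\zeta p_j)^2\big),$$

which have degree at most $4D$. They have the following properties.

- At the integer points just mentioned, $0\le\Psi_0\le\Psi$.
- At $h=0$ the operator $\mathsf E_\zeta$ is evaluation at $\zeta=0$. So $\Psi-\Psi_0=h\,\Psi_1(u,h)$ for a polynomial $\Psi_1$.
- At $u=0$ the operator $\mathsf E_\xi$ is evaluation at $\xi=0$. So $\Psi_0(0,h)\ge0$ for every real $h$.
- By (10), $\Psi(u,2u-1)=u-\frac34$ for $u=1,\dots,m$. Since $m>4D$, this holds for all real $u$.

Put $\sigma(u)=\Psi_1(u,2u-1)$, a polynomial of degree $d<4D$. Evaluating at $(u,h)=(0,-1)$ gives $\sigma(0)=\frac34+\Psi_0(0,-1)\ge\frac34$. For $u=1,\dots,m$ we have

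$$0\le\sigma(u)\le\frac{u-3/4}{2u-1}\le\frac12.$$

Thus $\psi=\sigma-\frac14$ satisfies $\psi(0)\ge\frac12$, and $|\psi(u)|\le\frac14$ for $u=1,\dots,m$. Let $c=\max_{[0,m]}|\psi'|$. Then $c\ge\psi(0)-\frac14\ge\psi(0)/2>0$.

Every point of $[0,m]$ is within distance $\frac12$ of an integer, so $|\psi|\le\psi(0)+c/2\le5c/2$ on $[0,m]$. Markov's inequality now gives

$$c\le\frac{2d^2}m\cdot\frac{5c}2.$$

Hence $m\le5d^2<80D^2=m$, a contradiction. This proves (8) and Theorem 1. □

## 4 Proof of Theorem 2

Fix positive weights $w$, a certificate $(t,v)$, and a functional $L$ of order $R$. The linear forms

$$W=w^Tz,\qquad U=v^Tz,\qquad Z=2U-W$$

have nonnegative coefficients. We apply Lemma 4 along a curve of scalings $\lambda$, chosen so that the multiplier $(\lambda^Tz)^r$ integrates to a power of $U$. For an integer $k\ge0$ set

$$N=r+2k+1,\qquad\eta=\frac{(r+1)(r+2)}{(k+1)(k+r+2)},\qquad t'=(1+\eta)^2t.$$

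### 4.1 Removing the multiplier

**Lemma 6** *There is a polynomial $p$ of degree $k$ with $\int_0^1y^rp^2\,dy=1$ and $\int_0^1y^r(1-y)^2p^2\,dy\ge(1+\eta)^{-2}$.*

*Proof* The orthogonal polynomial of degree $\ell=k+1$ for the weight $y^r$ on $[0,1]$ is $P(y)={}_2F_1(-\ell,\ell+r+1;r+1;y)$; see [17, (4.21.2)]. Let $0<y_1<\dots<y_\ell<1$ be its zeros. The first two elementary symmetric functions of their reciprocals are

$$e_1=\frac{\ell(\ell+r+1)}{r+1},\qquad e_2=\binom\ell2\frac{(\ell+r+1)(\ell+r+2)}{(r+1)(r+2)}.$$

Therefore

$$\frac1{y_1}\ge\frac{\sum_jy_j^{-2}}{\sum_jy_j^{-1}}=e_1-\frac{2e_2}{e_1}=1+\frac1\eta,$$

that is, $1-y_1\ge(1+\eta)^{-1}$.

Let $p$ be $P(y)/(y-y_1)$, normalized so that $y^rp^2$ is a probability density. By orthogonality $\int_0^1y^r(y-y_1)p^2\,dy=0$, so this density has mean $y_1$. Jensen's inequality finishes the proof. □

**Lemma 7** *If $f\in\mathcal T$ and $\deg f+k+r+3\le R$, then $L\big(fU^N(Z-U^2/t')\big)\ge0$.*

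*Proof* For $\theta>0$ put

$$\lambda_i=\frac{\theta v_i}{1+\theta v_i},\qquad b_\theta=\sum_i\frac{v_iz_i}{1+\theta v_i},\qquad c_\theta=-\frac{\partial b_\theta}{\partial\theta}=\sum_i\frac{v_i^2z_i}{(1+\theta v_i)^2}.$$

Then $\lambda^Tz=\theta b_\theta$ and $\sum_iv_i\lambda_iz_i=U-b_\theta$.

With $p$ from Lemma 6, let $\hat p(b,U)=U^kp(b/U)$, a form of degree $k$. Set $\Phi_\theta=fc_\theta b_\theta^r\,\hat p(b_\theta,U)^2$.

Apply Lemma 4 with $fc_\theta$ in place of $f$ and $\hat p(b_\theta,U)$ in place of $p$. We have $L(\Phi_\theta z_i)\ge0$ by Lemma 1, as well as $2v_i-w_i\ge0$ and $\lambda_i\le1$. So we may replace each $\lambda_i^2$ by $1$, which gives

$$L(\Phi_\theta Z)\ge\frac1tL\big(\Phi_\theta(U-b_\theta)^2\big). \tag{11}$$

As $\theta$ goes from $0$ to $\infty$, the form $b_\theta$ goes from $U$ to $0$. Hence, for every bivariate polynomial $q$,

$$\int_0^\infty c_\theta\,q(b_\theta,U)\,d\theta=\int_0^Uq(b,U)\,db$$

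as an identity of polynomials in $z$. Integrating (11) and substituting $b=yU$, we get

$$L(fU^NZ)\ge\frac1t\Big(\int_0^1y^r(1-y)^2p^2\,dy\Big)L(fU^{N+2}).$$

Finally $L(fU^{N+2})=L(fU^{r+3}(U^k)^2)\ge0$ by Lemma 1, so Lemma 6 gives the claim. □

*Proof of Theorem 2*(i) Take $t=\vartheta_w^{(r)}(G)$ and $v=w$, so that $U=Z=W$. Lemma 7 with $f=1$ and $k=R-r-3$ gives $L(W^{N+2})\le t'L(W^{N+1})$. By Lemma 2, $L(W)\le t'$, which is the stated bound. □

### 4.2 The inclusion of the relaxations

When $v\ne w$, the factor $U^N$ has to be removed in a different way. We complete it to a polynomial in $U$ that is close to $1$ where the inequality $W\le t'$ could be violated.

**Lemma 8** *If $R\ge151N+2$, then $L(W)\le(1+2^{3-N})t'$.*

*Proof* Dividing $w$, $v$ and $t$ by $t'$, we may assume that $t'=1$. Define the polynomials

$$\varphi(y)=\frac{y^{N-1}(4-y)^{150N}}{\int_0^4x^{N-1}(4-x)^{150N}dx},\qquad\omega(y)=\int_0^y\varphi,\qquad\tau(y)=\frac{1-\omega(y)}{4-y}.$$

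Here $\tau(y)$ is the mean of $\varphi$ between $y$ and $4$. All three polynomials are nonnegative on $\mathbb R_+$.

We have $\omega(U)=U^Nf$ with $f\in\mathcal T$ of degree $150N$. So Lemma 7 gives $L(\omega(U)(Z-U^2))\ge0$.

Put $\epsilon=2^{3-N}$. The identities $1-W=(1-U)^2+Z-U^2$ and $(4-U)(Z-U^2)=4Z+UW-U^2(6-U)$ yield

$$1+\epsilon-W=\omega(U)(Z-U^2)+\tau(U)(4Z+UW)+q(U), \tag{12}$$

where $q(y)=\epsilon+(1-y)^2-\tau(y)y^2(6-y)$.

We claim that $q\ge0$ on $\mathbb R_+$. This is clear for $y\ge6$. For $y\le\frac14$ we have $\tau(y)\le\frac4{15}$, so $\tau(y)y^2(6-y)\le\frac1{10}<(1-y)^2$.

Now let $\frac14\le y\le6$. Restricting the integral to $[0,\frac18]$ shows that the denominator of $\varphi$ is at least $8^{-N}(31/8)^{150N}/N$. On $[\frac14,6]$ its numerator is at most $6^{N-1}(15/4)^{150N}$. Since $(30/31)^{150}<1/128$, we get $\tau(y)\le\frac N6(3/8)^N$. Using $y^2(6-y)\le32$ and $N(3/4)^N\le\frac32$, we conclude that $\tau(y)y^2(6-y)\le\epsilon$. This proves the claim.

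The last two terms of (12) thus lie in $\mathcal T$ and have degree at most $151N+2$. Applying $L$ to (12) gives $L(W)\le1+\epsilon$. □

*Proof of Theorem 2*(ii) Let $R\ge1000r$ and $k=\lfloor R/500\rfloor$. Then $k\ge2r$ and $N\le3k$, so $151N+2\le R$. Moreover, $\eta\le6r^2/(k+1)^2$ and $2^{3-N}=O(k^{-2})$. By Lemmas 3 and 8 there is an absolute constant $C$ with

$$\mathrm{las}_w^{(R)}(G)\le(1+Cr^2/R^2)\max_{x\in P^{(r)}(G)}w^Tx \tag{13}$$

for all graphs and all positive $w$.

For arbitrary $w\in\mathbb R^V$, let $G_+$ be the subgraph induced by the nodes of positive weight. If it is empty, both sides of (13) vanish. Otherwise (13) for $G$ follows from (13) for $G_+$, for two reasons:

- The points of $\mathrm{Las}^{(R)}(G)$ are nonnegative and restrict to points of $\mathrm{Las}^{(R)}(G_+)$.
- Padding with zeros maps $P^{(r)}(G_+)$ into $P^{(r)}(G)$, because principal submatrices of matrices in $\mathcal K^{(r)}$ belong to $\mathcal K^{(r)}$.

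Since $P^{(r)}(G)$ is compact and convex, the validity of (13) for all $w$ is the required inclusion. □

## 5 Proof of Theorem 3

Motzkin and Straus [11] shift the mass of one node to another. We use a randomized form of this step, in which each end of an edge receives the joint mass with probability proportional to its own mass. The corresponding averaging operator turns out to preserve $\mathcal T$.

Fix an edge $ij$. For a polynomial $f$, let $f^i$ be obtained by substituting $(x_i+x_j,0)$ for $(x_i,x_j)$, and let $f^j$ be obtained by substituting $(0,x_i+x_j)$. The two agree when $x_i+x_j=0$. Hence

$$\Delta f=\frac{f^i-f^j}{x_i+x_j}\qquad\text{and}\qquad T_{ij}f=\frac{x_if^i+x_jf^j}{x_i+x_j}=f^j+x_i\Delta f$$

are polynomials.

The linear map $T_{ij}$ commutes with multiplication by $x_i+x_j$ and by each $x_k$ with $k\ne i,j$. Direct computation gives

$$T_{ij}(g^2)=(T_{ij}g)^2+x_ix_j(\Delta g)^2,$$

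$$T_{ij}(x_ig)=x_ig^i,\qquad T_{ij}(x_jg)=x_jg^j,\qquad T_{ij}(x_ix_jg)=0.$$

Every element of $\mathcal T$ is a sum of squares multiplied by squarefree monomials. So these formulas show that $T_{ij}\mathcal T\subseteq\mathcal T$. They also show that $T_{ij}$ maps each ideal $(x_kx_l)$, $k\ne l$, into itself, and that it annihilates $(x_ix_j)$.

Let $T$ be the composition of the maps $T_{ij}$ over all edges, in any order. Then $T\mathcal T\subseteq\mathcal T$ and $T\mathcal I_G=0$.

On quadratic forms,

$$T_{ij}(x^TMx)=x^TMx+(M_{ii}+M_{jj}-2M_{ij})x_ix_j.$$

Thus $T$ maps $(\sum_ix_i)^rx^TMx$ to $(\sum_ix_i)^rx^TM'x$, where $M'$ arises from $M$ by replacing each edge entry by $(M_{ii}+M_{jj})/2$. By the hypothesis and (3), $M'\in\mathcal K_n^{(r)}$. Since $M-M'$ is entrywise nonnegative, $M\in\mathcal K_n^{(r)}$ as well. □

## 6 Concluding remarks

### 6.1 Weights of bounded ratio

A gap that decays only polynomially in $R$ requires widely spread weights.

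**Proposition 1** *Let $r,k\ge1$, $\kappa=w_{\max}/w_{\min}>1$ and $\delta=2e^{-2k/\sqrt\kappa}$. If $\delta<1$, then*

$$\mathrm{las}_w^{(rk+2)}(G)\le\Big(\frac{1+\delta}{1-\delta}\Big)^r\vartheta_w^{(r)}(G).$$

*Proof* Scale the weights so that $1\le w_i\le\kappa$. Put $s=\sum_iz_i$, $W=w^Tz$ and $t=\vartheta_w^{(r)}(G)$, and let $L$ have order $rk+2$.

Suppose that $q$ has degree at most $d$ and is nonnegative on $[1/\kappa,1]$. Then $W^dq(s/W)$ is a binary form in $W-s$ and $\kappa s-W$ that is nonnegative on the positive quadrant. So it lies in $\mathcal T$.

Let $P$ be the Chebyshev polynomial of degree $k$ for $[1/\kappa,1]$, normalized by $P(0)=1$. On this interval $|P|\le\delta$. Apply Lemma 4 with $v=w$, $p=1$, all $\lambda_i=1$, and $f=W^{r(k-1)}q(s/W)^r$, where $q(y)=(1-P(y))/y$. This gives $tL(fs^rW)\ge L(fs^rW^2)$.

Now $fs^r=W^{rk}(1-P(s/W))^r$, so both $(1+\delta)^rW^{rk}-fs^r$ and $fs^r-(1-\delta)^rW^{rk}$ lie in $\mathcal T$. Hence

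$$t(1+\delta)^rL(W^{rk+1})\ge(1-\delta)^rL(W^{rk+2}),$$

and Lemma 2 applies. □

For $r=1$, a relative gap of order $R^{-2}$ therefore forces $\kappa=\Omega(R^2/\log^2R)$. This is nearly attained. Deleting $o$ from the graph of Sect. 3 leaves two weights, of ratio $48m=O(R^2)$. By (7) and (8), the resulting graph still has $\vartheta_w^{(1)}\le t$ and $\mathrm{las}_w^{(R)}>t+\frac18$.

### 6.2 Another weighted bound

The cones $\mathcal K_n^{(r)}$ are not invariant under diagonal scaling, so there is a second natural weighted bound (cf. [13]). It is the least $t$ with $tB-J\in\mathcal K_n^{(r)}$, where $B$ is a fixed matrix with $B_{ii}=1/w_i$ that vanishes at pairs of distinct nonadjacent nodes.

Theorem 1 does not hold for this bound. Substituting $x_i=w_iz_i$ in (3) turns the multiplier into $W^r$, and Lemmas 1 and 2 give $\mathrm{las}_w^{(r+1)}(G)\le t$, as in [5]. In this normalization the multiplier changes with the objective. The set $P^{(r)}(G)$ uses one multiplier for all objectives, and Theorem 1 shows that for some objectives this multiplier is the better one.

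### 6.3 Open questions

For $r\ge1$ and $R\ge1000r$ we have shown that $\Gamma(r,R)-1$ lies between constant multiples of $1/R^2$ and $r^2/R^2$. We do not know the correct dependence on $r$. We also do not know whether the order $\Omega(n^{1/6})$ in Theorem 1 can be raised to $\Omega(n)$. Finally, Corollary 2 leaves open whether $\tilde\vartheta^{(r)}(G)=\vartheta^{(r)}(G)$ for $r\ge1$.
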